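# Exact Support Recovery under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear measurement that passes through an uncalibrated amplifier, or is stored in floating point, is known only up to a factor. This paper studies how many non-adaptive measurements are needed to find the support of a fixed $K$-sparse signal of length $N$, with probability $0.9$, when each measurement is multiplied by an unknown number in $[1/\rho,\rho]$. Li and Zhang showed that the detection step of their L0 projections tolerates such noise with about $K\log N$ measurements. They also argued that an idealized noiseless procedure needs only about $5K$.

We bound the optimal number of measurements over all designs and all decoders. Fix $\rho>1$, let $K\to\infty$ with $N\ge K^2$, and let the nonzero magnitudes lie in a known interval $[1,R]$, where $R\ge2$. When $R$ is bounded and $N$ is polynomial in $K$, the optimum lies between $K(\log N)^{1/6}$ and $O(K(\log N)^{1/2})$. Thus $K\log N$ can be improved by a power of the logarithm, but $O(K)$ is impossible. We do not determine the exponent.

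When $R^{2/3}\log N\ge(\log K)^6$, the optimum is $(6/\pi^2+o(1))K\log K$. With no restriction on the magnitudes, it is $(1+o(1))K\log K/(\log 2)^2$.

## 1 Introduction

In compressed sensing, a sparse signal $\mathbf x\in\mathbb R^{1\times N}$ is observed through $\mathbf y=\mathbf{xS}$, where $\mathbf S\in\mathbb R^{N\times M}$ is the design matrix. Li and Zhang [1] sample $\mathbf S$ from an $\alpha$-stable law with $\alpha\approx0$, so that one coordinate dominates each measurement. They report two attractive properties. An idealized iterative decoder needs about $5K$ measurements regardless of $N$. Also, the false positive bound for their minimum estimator barely changes under the noise model

$$\tilde y_j=\rho_j y_j,\qquad j=1,\dots,M,$$

where the $\rho_j$ are positive constants [1, Sec. 7.2]. We ask how close any method can come to having both properties.

### 1.1 The Problem

We assume $\rho_j\in[1/\rho,\rho]$ for a fixed $\rho>1$. Let $\mathcal X_R$ be the set of signals with at most $K$ nonzero entries, each of magnitude in $[1,R]$ and of either sign. In $\mathcal X_\infty$, the nonzero values are arbitrary.

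A *scheme* consists of a random design $\mathbf S$ and a decoder that sees $\mathbf S$ and $\tilde{\mathbf y}$. Both may depend on $N,K,R,\rho$. Let $M^*$ be the smallest $M$ for which some scheme returns the support with probability at least $0.9$, for every fixed $\mathbf x\in\mathcal X_R$ and every fixed noise vector.

Our upper bounds also hold if the noise is chosen after seeing $\mathbf S$. Our lower bounds hold with $0.9$ replaced by any positive constant. Logarithms are natural, limits are taken as $K\to\infty$, and "w.h.p." means with probability $1-o(1)$.

### 1.2 Main Results

**Theorem 1.** *There is an absolute constant $C$ such that, for fixed $\rho>1$, all large $K$, all $N\ge K^2$ and all $2\le R<\infty$,*

$$\min\Big\{\Big(\frac6{\pi^2}-o(1)\Big)\log K,\ R^{1/9}(\log N)^{1/6}\Big\}\ \le\ \frac{M^*}{K}\ \le\ \min\Big\{\Big(\frac6{\pi^2}+o(1)\Big)\log K,\ CR\sqrt{\log N}\Big\}.$$

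The two sides agree asymptotically when $R^{2/3}\log N\ge(\log K)^6$.

The designs behind Theorem 1 have entries of very different sizes, as in [1]. The next result shows how much of this spread is needed. The *range* of a design is the largest ratio between two nonzero magnitudes in the same measurement. Let $f(t)=-\log(1-e^{-t})$ and

$$A_h=\sup_{0=t_0<t_1<\dots<t_h}\ \sum_{a=1}^h(t_a-t_{a-1})f(t_a).$$

These are lower Riemann sums of $f$. They increase from $A_1=(\log2)^2$ to $A_\infty=\int_0^\infty f=\pi^2/6$.

**Theorem 2.** *Fix $\rho>1$ and let $N\ge K^2$.*

*(a) If $R=\infty$, then $M^*=(1+o(1))K\log K/(\log 2)^2$.*

*(b) Fix a non-integer $\beta>0$. Suppose $K\le R<\infty$, $N\le K^{O(1)}$, and only designs of range at most $R^\beta$ are allowed. Then the optimal number of measurements is $(1+o(1))K\log K/A_{\lceil\beta\rceil}$.*

### 1.3 The Proposed Recovery Algorithms

Let $\mathbf u=\mathbf x/\|\mathbf x\|$, where $\|\cdot\|$ is the Euclidean norm. Given a block of $n$ standard Gaussian measurement vectors $\mathbf a_j$ and a unit vector $\mathbf w$, define

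$$\Psi(\mathbf w)=\mathbf w+\sqrt{\frac\pi2}\,\frac1n\sum_{j=1}^n\mathbf a_j\big(\operatorname{sgn}\langle\mathbf a_j,\mathbf u\rangle-\operatorname{sgn}\langle\mathbf a_j,\mathbf w\rangle\big).$$

The noise preserves signs, so the decoder can compute $\Psi$. All blocks below are independent and are drawn in advance.

> **Algorithm 1.** Let $\mu=R\sqrt{\log N}$.
>
> **Ranking:** Take $\lceil K\mu\rceil$ measurements with $s_{ij}=(5\rho^2R)^{r_j(i)}$, where the $r_j$ are independent random permutations of $\{1,\dots,N\}$. From each $|\tilde y_j|$, read off the nonzero coordinate with the largest $r_j(i)$. Let $I$ be the set of coordinates found.
>
> **Iterations:** Start with any unit vector $\mathbf w_0$. For $0\le t<t^*=\lceil\log_2\mu\rceil$, compute $\Psi(\mathbf w_t)$ from a new block of size $320K2^t$. Set its entries outside $I$ to zero and normalize, to obtain $\mathbf w_{t+1}$.
>
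> **Detection:** Compute $\Psi(\mathbf w_{t^*})$ from a last block of size $\lceil C'K\mu\rceil$, where $C'$ is a large constant. Report the coordinates of magnitude greater than $1/(2R\sqrt K)$.

The second algorithm replaces the gap estimator of [1] by a search for a cluster of ratios. Its parameters $c,t_1,\dots,t_h,k$ are chosen in Sec. 4.2.

> **Algorithm 2.** Let $M=\lfloor cK\log K\rfloor$, $d_a=\lfloor(t_a-t_{a-1})M/K\rfloor$, $d=\sum_ad_a$, and
> $$\Omega=2\log(11\rho^4)\,(2^dNK)^{1/(k-1)},\qquad\Lambda=2Re^\Omega\log K.$$
>
> **Design:** Independently for each coordinate $i$, choose $d$ distinct measurements at random, and assign level $a$ to a random $d_a$ of them. At level $a$, let $s_{ij}=\Lambda^{h-a}e^{U_{ij}}$, with independent $U_{ij}$ uniform on $[0,\Omega]$. All other entries are zero.
>
> **Detection and estimation:** A *cluster* for $i$ is a set of $k$ of its ratios $\tilde y_j/s_{ij}$ that are nonzero, have the same sign, and are within a factor $3\rho^2$ of one another. If there is a cluster, let $\hat x_i$ be any of its members. Otherwise let $\hat x_i=0$.

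For $h=1$, Algorithm 2 does not use $R$.

## 2 Intuition

This section is heuristic and is not used in the proofs.

### 2.1 Why Are Residuals No Longer Useful?

The $5K$ estimate in [1] relies on subtracting a recovered coordinate to expose the next one. With multiplicative noise, the error in the leading term buries all much smaller terms. A coordinate is then visible only where it dominates. With $M=mK$ measurements, a fraction $e^{-O(m)}$ of the nonzero coordinates dominate nowhere. This suggests that $m$ must be of order $\log K$.

### 2.2 Why Do Signs Help?

That suggestion is wrong for small $R$. A dense measurement that happens to be nearly zero has a very small absolute error, and so it is sensitive to every coordinate.

Such measurements determine the visible coordinates to relative accuracy $1/m$. The decoder can then predict all but a fraction $1/m$ of any new signs. A missing coordinate shows up in the remaining signs with signal-to-noise ratio about $m^2/R^2$, and detection needs this ratio to exceed $\log N$.

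### 2.3 What Limits Their Use?

A lower bound must therefore control the nearly vanishing measurements of an arbitrary design. Only $o(K)$ measurements are much smaller than $1/m$ times their typical size. The signal has about $K$ unknown real values. We can erase a coordinate and adjust these values so that the nearly vanishing measurements do not move.

There are two difficulties. The adjustment must work for the rare coordinates that dominate nowhere. It also depends on the observations, which complicates the comparison of likelihoods. Lemmas 2 and 3 address these points.

## 3 Baselines and Related Work

Several known methods apply to our model.

- The minimum estimator of [1] uses about $K\log(N/\delta)$ measurements for false positive probability $\delta$. Li's sign-based decoder [3] uses $12.3K\log(N/\delta)$.
- The noise preserves zeros, so group testing applies. Its sharp threshold is $\max\{K\log_2(N/K),\,K\log K/(\log2)^2\}$ [4, 5].
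- The ranking step of Algorithm 1 simulates a *cascaded* group test [7], which returns the first defective item in a list. McMorrow, Karamchandani and Jaggi [8] show that $K\log(K/\delta)$ such tests suffice. Tropical group testing [9] is a related model.

Each of these bounds has order at least $K\log K$. The tie estimator of [2] uses $1.551eK\log(K/\delta)$ measurements, but relies on exact equalities. Lower bounds for the testing models do not transfer to linear measurements, for the reason given in Sec. 2.2.

We borrow several ideas. The map $\Psi$ is the update of binary iterative hard thresholding [11], whose $1/m$ error rate is proved, up to logarithms, in [12]. Giving each coordinate a fixed number of tests follows group testing designs such as [10]. Steps 1 and 2 of Appendix A adapt the "disguised item" argument of Aldridge [6], as developed in [4, 5].

## 4 Analysis of the Algorithms

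### 4.1 Analysis of Algorithm 1

**Lemma 1.** *Let $\mathbf w$ be a fixed unit vector with $\|\mathbf w-\mathbf u\|\le\Delta$. Then $E\Psi(\mathbf w)=\mathbf u$, each coordinate of $\Psi(\mathbf w)$ has variance at most $10\Delta/n$, and for an absolute $c_0>0$,*

$$\Pr(|\Psi_i(\mathbf w)-u_i|\ge s)\le2\exp\big(-c_0n\min\{s^2/\Delta,\ s\}\big).$$

**Proof:** The mean follows from $E[\mathbf a\operatorname{sgn}\langle\mathbf a,\mathbf u\rangle]=\sqrt{2/\pi}\,\mathbf u$.

The two signs differ with probability at most $\Delta/2$. This event depends only on the direction of the projection of $\mathbf a$ onto a plane containing $\mathbf u$ and $\mathbf w$. By Cauchy–Schwarz, $|a_i|$ is at most a $\chi_3$ variable independent of that direction. Hence the $q$-th absolute moment of $a_i$ times the sign difference is at most $2^q(\Delta/2)E\chi_3^q$. The case $q=2$ gives the variance bound, and Bernstein's inequality gives the tail bound. $\square$

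**Theorem 3.** *If $K$ is large and $\log N\le K$, Algorithm 1 uses $O(KR\sqrt{\log N})$ measurements and finds the support of any fixed $\mathbf x\in\mathcal X_R$ with probability at least $0.9$.*

**Proof:** The zero signal is recognized at once, so assume $\mathbf x\ne0$. Put $b=5\rho^2R$. If $r$ is the largest rank of a nonzero coordinate in measurement $j$, the other terms sum to at most $Rb^r/(b-1)\le b^r/2$ in magnitude. Thus

$$b^r/(2\rho)\le|\tilde y_j|\le2\rho Rb^r.$$

These intervals are disjoint for different $r$. Each ranking measurement therefore reveals a uniformly random member of the support, whatever the noise. A nonzero coordinate is missed with probability at most $e^{-\mu}$, so $E\|\mathbf u_{I^c}\|\le e^{-\mu/2}\le1/(8\mu)$.

Let $\Delta_t=E\|\mathbf w_t-\mathbf u\|$. Normalization at most doubles the distance to $\mathbf u$. (The zero vector is normalized arbitrarily.) By Lemma 1 and Jensen's inequality,

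$$\Delta_{t+1}\le2\sqrt{\frac{10K\Delta_t}{320K2^t}}+\frac1{4\mu}.$$

Induction gives $\Delta_t\le2^{1-t}$ for $t\le t^*$. Hence $\|\mathbf w_{t^*}-\mathbf u\|\le40/\mu$ with probability at least $0.95$.

Apply Lemma 1 to the last block, with $\Delta=40/\mu$ and $s=1/(2R\sqrt K)$. We have

$$ns^2/\Delta\ge\frac{C'}{160}\log N,\qquad ns\ge\frac{C'}2\sqrt{K\log N}\ge\frac{C'}2\log N.$$

For large $C'$, all $N$ errors are below $s$ w.h.p. Every nonzero $|u_i|$ is at least $2s$, so the output is the support. $\square$

### 4.2 Analysis of Algorithm 2

**Theorem 4.** *Fix $h<\infty$ and $c>1/A_h$. For suitable parameters and any fixed $\mathbf x\in\mathcal X_R$, Algorithm 2 w.h.p. recovers the support, the signs, and every nonzero magnitude within a factor $6\rho^3$. For $h=1$ we may take $R=\infty$. If $N\le K^{O(1)}$, the range of the design is $O((R\log K)^{h-1})$.*

**Proof:** Choose constants $t_1<\dots<t_h$, $z\in(0,1)$ and $\delta>0$ such that

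$$-c\sum_a(t_a-t_{a-1})\log\big(1-(1-z)e^{-t_a}\big)\ge1+2\delta,$$

and let $k=\lceil\delta\log K/\log(1/z)\rceil$. For polynomial $N$ this gives $\Omega=O(1)$, and hence the stated range.

*Every nonzero coordinate has a cluster.* Call a level-$a$ measurement of $i$ *clean* if no other nonzero coordinate appears in it at level $a$ or lower. This has probability at least $(1-t_a/K)^K$. Let $Y_i$ count the clean measurements of $i$.

The levels of each other coordinate, with $\infty$ for absence, form a random permutation of a fixed vector. Independent families of this kind are negatively associated [13]. In particular, the expected product of nonnegative decreasing functions of disjoint sets of levels is at most the product of the expectations. Therefore

$$\Pr(Y_i<k)\le z^{-k}\prod_a\big(1-(1-z)(1-t_a/K)^K\big)^{d_a}\le K^{-1-\delta+o(1)}.$$

The number of nonzero coordinates in a measurement is binomial with bounded mean, so w.h.p. it is always at most $\log K$. By the choice of $\Lambda$, the other terms in a clean measurement then total at most $|x_i|s_{ij}/2$ in magnitude. For $h=1$ there are no other terms. So the clean ratios, divided by $x_i$, lie in $[1/(2\rho),3\rho/2]$, and any $k$ of them form a cluster.

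*No cluster is misleading.* Write $y_j/s_{ij}=x_i+e_j$. Given the other coordinates' entries and the levels of $i$, the finite values among the $\log|e_j|$ are independent and uniform on intervals of length $\Omega$. The probability that some $k$ nonzero $|e_j|$ are within a factor $11\rho^4$ of one another is at most

$$2^d\big(2\log(11\rho^4)/\Omega\big)^{k-1}=1/(NK).$$

W.h.p. this happens for no $i$.

Suppose every member of a cluster has $|e_j|>|x_i|/2$. Any two members $j,j'$ then satisfy

$$|e_j|\le3\rho^4|x_i+e_{j'}|+|x_i|\le11\rho^4|e_{j'}|,$$

which we have just excluded. So a zero coordinate has no cluster. Every cluster of a nonzero coordinate has a member with $|e_j|\le|x_i|/2$, which gives the stated sign and accuracy. $\square$

## 5 Analysis of Arbitrary Designs

Call $\mathbf S$ an *$(h,\Gamma)$-design* if the nonzero magnitudes in each measurement, sorted in decreasing order, split into at most $h$ consecutive classes with ratios at most $\Gamma$ inside each class. Every matrix is an $(\infty,1)$-design.

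**Theorem 5.** *Fix $\rho>1$, $0<\varepsilon\le1/10$ and $h\in\{1,2,\dots,\infty\}$. Let $N\ge K^2$, $2\le R<\infty$, $1\le\Gamma\le R$, $Q=R/\Gamma$, and*

$$m=\min\big\{(1-4\varepsilon)\log K/A_h,\ Q^{1/9}(\log N)^{1/6}\big\}.$$

*There is a distribution of signals and admissible noise vectors, with $\mathbf x\in\mathcal X_R$ w.h.p., that has the following property. For every $(h,\Gamma)$-design with $M\le mK$, every decoder finds the support with probability $o(1)$, uniformly.*

### 5.1 The Hard Distribution

Note that $(\log K)^{1/6}\le m\le3\log K$ for large $K$. Put $\lambda=\log m$. The notation $\tilde O$ hides constants and fixed powers of $\lambda$.

Place each coordinate in a *pool* independently with probability $Km^2/N$. Each pool coordinate independently receives three marks $G,B,T$, with respective probabilities

$$p_0=\frac{\varepsilon}{4m^2},\qquad p=\frac{1-\varepsilon}{m^2},\qquad p_0.$$

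We use the same letters for the marked sets. Coordinates in $L=G\cup B$ are *large*, and have $x_i=\xi_i$. Coordinates in $T\setminus L$ are *small*, and have $x_i=\zeta_i$. The rest are zero. The following variables are independent, and are drawn for all indices:

- $\xi_i$ is $N(3R/4,\tau^2)$ conditioned to lie in $[R/2,R]$, where $\tau=R/(\lambda\sqrt m)$.
- $\zeta_i$ is uniform on $[-2,-1]\cup[1,2]$.
- $\log\rho_j$ is $N(0,\eta^2)$ conditioned on $|\log\rho_j|\le\min\{1,\log\rho\}$, where $\eta=1/(\lambda\sqrt m)$.

The support size is binomial with mean at most $(1-\varepsilon/2)K$, so $\mathbf x\in\mathcal X_R$ w.h.p.

### 5.2 Removable Sets

A small coordinate $i$ is *hidden* if $|s_{ij}|\le\Gamma\max_{l\in L}|s_{lj}|$ for every $j$. For a vector $\mathbf v$, define

$$\Phi(\mathbf v)=\frac{\|\mathbf v_L\|^2}{R^2}+\sum_j\min\Big\{1,\frac{(\mathbf{vS})_j^2}{\tilde y_j^2}\Big\},$$

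with $0/0=0$ here and below. A set $J$ of hidden small coordinates is *$q$-removable* if some $\mathbf v$ supported on $L\cup J$ has $\mathbf v_J=\mathbf x_J$ and $\Phi(\mathbf v)\le q|J|$.

Let $p_*=e^{-(1+3\varepsilon)A_hm}$ and $n_0=Kp_*$. Then $n_0\ge Ke^{-3m}$ and $n_0\ge K^\varepsilon$. Both lemmas below assume the setting of Theorem 5.

**Lemma 2.** *For some $q=\tilde O(m^{14/3}Q^{-2/3})$, w.h.p. there is a $q$-removable set of size at least $n_0$.*

**Proof:** See Appendix A. $\square$

**Lemma 3.** *For this $q$ and any decoder, the probability that the decoder succeeds and such a set exists is $o(1)$.*

**Proof:** See Appendix B. $\square$

Together, the two lemmas prove Theorem 5.

### 5.3 Required Number of Measurements

The hard distribution does not depend on the design. By averaging, Theorem 5 therefore also applies to random designs and randomized decoders. It yields a fixed signal and a fixed noise vector on which the scheme fails w.h.p.

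**Proof of Theorem 1:** For the lower bound, apply Theorem 5 with $h=\infty$, $\Gamma=1$ and $\varepsilon$ arbitrarily small. The first upper bound follows from Theorem 4 with $h$ large. The second matters only when $R\sqrt{\log N}\le\log K$, and then Theorem 3 applies. $\square$

**Proof of Theorem 2:** Theorem 4 gives both upper bounds.

For the lower bound in (a), take any random design and choose $\Gamma$ that bounds its range with probability at least $1-1/K$. Apply Theorem 5 with $h=1$ and $R=K\Gamma$.

For (b), let $h=\lceil\beta\rceil$. A design of range at most $R^\beta$ is an $(h,R^{\beta/h})$-design, and $Q\ge K^{1-\beta/h}$. In both cases $m=(1-4\varepsilon)\log K/A_h$ for large $K$. $\square$

## 6 Future Work

1. **The exponent.** For bounded $R$ and polynomial $N$, our exponents $1/6$ and $1/2$ do not match. The heuristic of Sec. 2.2 suggests $1/2$, but we have not proved this.
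2. **Higher precision.** We have kept $\rho$ fixed. It would be useful to know how fast $\rho$ must tend to $1$ for $O(K)$ measurements to suffice.

## 7 Conclusion

For $N\ge K^2$, no design combines an $O(K)$ measurement count with tolerance to a fixed level of multiplicative noise, even for magnitudes in $[1,2]$. The $K\log N$ count of the minimum estimator can nevertheless be improved substantially. For bounded $R$, heavy-tailed measurements combined with Gaussian signs need only $O(K\sqrt{\log N})$. Once $R^{2/3}\log N\ge(\log K)^6$, the cluster estimator is optimal over all designs and decoders, including the leading constant.

## Appendix A: Proof of Lemma 2

Condition on the pool, whose size is w.h.p. $n=(1+o(1))Km^2$. All coordinates in this appendix belong to the pool. Write $A=A_h$, and define

$$\sigma_j^2=\sum_{l\in G}s_{lj}^2,\qquad\theta_j^2=\sum_{l\in L}s_{lj}^2,\qquad\ell_i=\sum_j\frac{s_{ij}^2}{s_{ij}^2+\sum_{l\in G\setminus\{i\}}s_{lj}^2}.$$

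Then $\sigma_j\le\theta_j$, and

$$\sum_j\min\{1,s_{ij}^2/\sigma_j^2\}\le2\ell_i.\tag{1}$$

A log-concave density on the line is at most the reciprocal of its standard deviation [14]. The $\xi_i$ are log-concave with variance at least $\tau^2/4$. So, given all variables except $\xi$, for $\theta_j>0$ and any constant $c$,

$$\Pr\Big(\Big|c+\sum_{l\in L}\xi_ls_{lj}\Big|\le t\tau\theta_j\Big)\le4t.\tag{2}$$

**Step 1: Ordinary coordinates.** Let $r_j(i)$ be the rank of $|s_{ij}|$ in the pool, in decreasing order, with ties broken by index. The *head* of measurement $j$ consists of the first $d=\lceil m^2\lambda^2\rceil$ coordinates. Call $i$ *ordinary* if

$$\#\{j:r_j(i)\le d\}\le m\lambda^3,\qquad E\ell_i\le m\lambda,\qquad\sum_{j:\,r_j(i)>d}(1-p_0)^{r_j(i)-1}\le\frac1m.\tag{3}$$

The pool averages of these three quantities are $O(m\lambda^2)$, $O(m)$ and $O(me^{-\varepsilon\lambda^2/4})$. For the second, we use $p_0\sum_iE\ell_i=E\sum_{i\in G}\ell_i\le M$. By Markov's inequality, all but $o(n)$ coordinates are ordinary.

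For ordinary $i$, let $V(i)$ consist of $i$ and the ordinary coordinates that share a head with it. Then $|V(i)|=O(m^3\lambda^5)$, and $V(i)$ meets $V(i')$ for only $\tilde O(m^6)$ ordinary coordinates $i'$.

**Step 2: Chosen coordinates.** For ordinary $i$, let $H_i$ be the following event. Whenever $i$ is in the head of $j$ and $s_{ij}\ne0$, another ordinary member $l$ of that head has a $B$ mark and satisfies $|s_{lj}|\ge|s_{ij}|/\Gamma$.

In each head, list the ordinary members with nonzero entries, and call the first one its *leader*. Let $n_a$ count the other listed members in the top $a$ classes. A non-leader in class $a$ has at least $n_a$ choices of $l$. Its requirement in this head therefore holds with probability at least $1-e^{-pn_a}$. Summed over the non-leaders of the head, the negative logarithms of these probabilities are at most

$$\sum_a(n_a-n_{a-1})f(pn_a)\le A/p,$$

where classes with $n_a=n_{a-1}$ are omitted.

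Increasing events of independent marks are positively correlated [15]. Summing over the ordinary coordinates that lead no head gives

$$\sum_i-\log\Pr(H_i)\le\frac{MA}p\le(1+o(1))\frac{nAm}{1-\varepsilon}.$$

There are at most $M=o(n)$ leaders. By Markov's inequality, there is a set $\mathcal C$ of at least $\varepsilon n/2$ ordinary coordinates with $\Pr(H_i)\ge e^{-(1+2\varepsilon)Am}$.

Give each $i\in\mathcal C$ an independent coin. Call $i$ *chosen* if it is small, $H_i$ holds, and its coin succeeds. Set the bias of the coin so that $i$ is chosen with probability exactly $p_*$. This bias is at most $(2/p_0)e^{-\varepsilon Am}\le m^{-8}$.

Let $J_0$ be the set of chosen coordinates, and $\nu=E|J_0|=|\mathcal C|p_*\ge2n_0$. Choices of coordinates with disjoint sets $V(i)$ are independent, so $\operatorname{Var}|J_0|=\tilde O(m^6)\nu$. Since $\nu\ge K^\varepsilon$, we have $|J_0|=(1+o(1))\nu$ w.h.p.

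**Step 3: Free coordinates.** Let $\mathbf y^\circ$ be the noiseless measurements of the signal with $J_0$ erased. Put

$$\gamma=\frac1{m\lambda},\qquad Z=\{j:\theta_j>0,\ |y_j^\circ|\le\gamma\tau\theta_j\}.$$

By (2), $E|Z|\le4K/\lambda$. Call $i\in G$ *free* if some $\mathbf v$ supported on $G$ satisfies

$$v_i=1,\quad\|\mathbf v\|^2\le2,\quad(\mathbf{vS})_j=0\ \text{ for }j\in Z,\quad\sum_j\frac{(\mathbf{vS})_j^2}{\sigma_j^2}\le4m\lambda.\tag{4}$$

Let $P$ be the orthogonal projection of $\mathbb R^G$ onto the common kernel of the measurements in $Z$. Then

$$\sum_{i\in G}(1-P_{ii})\le|Z|,\qquad\sum_{i\in G}\sum_j\frac{(\mathbf e_iP\mathbf S)_j^2}{\sigma_j^2}\le M.$$

For all but $2|Z|+K/\lambda$ members of $G$, we have $P_{ii}\ge1/2$ and the inner sum is at most $m\lambda$. For these, $\mathbf v=\mathbf e_iP/P_{ii}$ satisfies (4). Consequently,

$$\sum_i\Pr(i\text{ is not free}\mid i\in G)\le\frac{9K}{\lambda p_0}=o(n).\tag{5}$$

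**Step 4: Transfer to the chosen coordinates.** For each $i\in\mathcal C$, form an *auxiliary configuration* as follows. Redraw the $B$ marks on $V(i)$, redraw the $T$ mark and the coin of $i$, and give $i$ a $G$ mark. Keep everything else.

This replaces every variable that determines whether $i$ is chosen. So, given that $i$ is chosen, the auxiliary configuration has the original law conditioned only on $i\in G$.

Let $W_i$ consist of $i$ and the members of $V(i)$ that have a $B$ mark in either configuration. Let $J$ be the set of chosen $i$ such that:

- (i) $i$ is hidden;
- (ii) no $i'\ne i$ with $V(i')\cap V(i)\ne\emptyset$ has a successful coin;
- (iii) $|W_i|\le m\lambda^6$;
- (iv) $i$ is free in its auxiliary configuration.

We bound the failure probabilities, given that $i$ is chosen. For (i), the event $H_i$ handles the heads containing $i$. By (3), in all other measurements some member of $G$ precedes $i$, except with total probability at most $1/m$.

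Condition (ii) fails with probability $\tilde O(m^{-2})$. For (iii), the unconditioned number of $B$ marks in $V(i)$ has mean $O(m\lambda^5)$. Chernoff's bound and $\Pr(H_i)\ge e^{-3m}$ give failure probability $o(1)$. By (5), condition (iv) fails with probability $o(1)$ on average over $\mathcal C$.

All members of $\mathcal C$ are equally likely to be chosen, so $E|J_0\setminus J|=o(\nu)$. Hence $|J|\ge\nu/2\ge n_0$ w.h.p.

**Step 5: The removing vector.** For $i\in J$, let $\mathbf v^i$ be the vector of least norm that satisfies (4) in the auxiliary configuration. It is supported on $G\cup\{i\}$. Put

$$\mathbf v=\sum_{i\in J}\zeta_i\mathbf v^i,\qquad\text{so that }\mathbf v_J=\mathbf x_J.$$

Under (ii), the chosen set of the auxiliary configuration is $J_0\setminus\{i\}$, and $i$ is large there. So neither $J$ nor the vectors $\mathbf v^i$ depend on the values of $\zeta$ on $J_0$. Cross terms therefore vanish when we average over these values.

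By (i), the auxiliary value of $\sigma_j^2$, which is $\sigma_j^2+s_{ij}^2$, is at most $2\Gamma^2\theta_j^2$. In particular, $(\mathbf{vS})_j=0$ if $\theta_j=0$. From (4),

$$E\|\mathbf v\|^2\le8\nu,\qquad E\sum_j\frac{(\mathbf{vS})_j^2}{\theta_j^2}\le32\Gamma^2m\lambda\nu.\tag{6}$$

Let $F$ be the set of measurements $j$ for which

$$|y_j-y_j^\circ|>\frac{\gamma\tau\sigma_j}4,\qquad\text{or}\qquad2R\sum_{l\in W_i}|s_{lj}|>\frac{\gamma\tau\sigma_j}4\ \text{ for some chosen }i\text{ satisfying (iii)}.$$

The set $F$ does not depend on $\xi$. Note that $(R/(\gamma\tau))^2=\tilde O(m^3)$.

By Chebyshev's inequality over $\zeta$, together with (1) and (3), the first condition contributes $\tilde O(m^4)\nu$ measurements in expectation. By Cauchy–Schwarz and (1), each $i$ contributes at most

$$\tilde O(m^3)\,|W_i|\sum_{l\in W_i}\ell_l$$

measurements through the second condition. Given $W_i$ and that $i$ is chosen, the $G$ marks are conditioned only on $i\notin G$. Each of these $\ell_l$ thus has conditional mean at most $2m\lambda$. It follows that

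$$E|F|=\tilde O(m^6)\nu.\tag{7}$$

Now suppose $j\notin F$ and $(\mathbf{vS})_j\ne0$. Then $(\mathbf v^i\mathbf S)_j\ne0$ for some $i\in J$, so $j$ lies outside the auxiliary set $Z$.

The two erased signals differ only on $W_i$, by at most $2R$ per entry. The two large sets also differ only on $W_i$. Since $j\notin F$, the auxiliary $\theta_j$ is at least $3\theta_j/4$, and the auxiliary $y_j^\circ$ is within $\gamma\tau\theta_j/2$ of $y_j$. Therefore $|y_j|>\gamma\tau\theta_j/4$.

Take $\gamma'=m^{-4/3}Q^{-2/3}\le\gamma/4$. We have shown that

$$\sum_j\min\Big\{1,\frac{(\mathbf{vS})_j^2}{y_j^2}\Big\}\le\#\{j\in F:\theta_j>0,\ |y_j|\le\gamma'\tau\theta_j\}+\sum_j\frac{(\mathbf{vS})_j^2}{(\gamma'\tau\theta_j)^2}.$$

Replacing $y_j$ by $\tilde y_j$ on the left costs at most a factor $e^2$. By (2), (6) and (7),

$$E\Phi(\mathbf v)=\tilde O\Big(\frac1{R^2}+m^6\gamma'+\frac{m^2}{(\gamma'Q)^2}\Big)\nu=\tilde O(m^{14/3}Q^{-2/3})\,\nu.$$

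Markov's inequality, with one more factor of $\lambda$, completes the proof. $\square$

## Appendix B: Proof of Lemma 3

We no longer condition on the pool. The *types* of the $N$ coordinates (large, small or zero) are i.i.d. A coordinate is small with probability at most $K/(2N)$, and zero with probability at least $1/2$. We may assume that the decoder is deterministic.

Since $m^6\le Q^{2/3}\log N$, we have

$$\tilde O(m)\,q=o(\log N).\tag{8}$$

**Step 1: An enlarged likelihood.** Let $b_j$ be the maximum of $R|s_{ij}|$ over large $i$ and of $|s_{ij}|$ over small $i$. Erasing hidden coordinates does not change $b_j$, because $\Gamma\le R$. Measurements with $b_j=0$ are zero, and we omit them.

W.h.p. the support has size at most $K$ and

$$K^{-3}\le|\tilde y_j|/b_j\le K^3\quad\text{for all }j.\tag{9}$$

The upper bound is immediate. For the lower bound, the coordinate that attains $b_j$ makes the density of $y_j/b_j$ at most $O(\lambda\sqrt m)$, and a union bound applies. We work on this event.

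Let $w_j(z)=1/(12|z|\log K)$ when $K^{-3}\le|z|/b_j\le K^3$, and $w_j(z)=0$ otherwise. This is a probability density. Let

$$\psi(z\mid y)=\frac1{\sqrt{2\pi}\,\eta|z|}\exp\Big(-\frac{\log^2(z/y)}{2\eta^2}\Big)\quad\text{if }zy>0,$$

and $\psi(z\mid y)=0$ otherwise. Put $\kappa=e^{-5m}$.

Fix a set $J$ of size $k\ge n_0$. Condition on $\omega$, which consists of all the $\zeta_i$ and the types outside $J$. We need only consider $\omega$ for which $|L|\le K$ and the members of $J$ satisfy the inequalities that define hidden coordinates.

Let $\mathbf y(\xi,t)$ be the noiseless measurements when $\mathbf x_L=\xi$ and $\mathbf x_J=t\zeta_J$. Define

$$D_t(\xi,\mathbf z)=\varphi(\xi)\prod_j\big[\psi(z_j\mid y_j(\xi,t))+\kappa w_j(z_j)\big],$$

where $\varphi$ is the untruncated Gaussian density on $\mathbb R^L$.

Each truncation in Sec. 5.1 removes mass at most $\kappa$, and $\kappa(K+M)=o(k)$. So $D_t$ has total mass at most $e^{o(k)}$. Also, when $J$ is small, the true conditional density of $(\xi,\tilde{\mathbf y})$ is at most $e^{o(k)}D_1$.

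**Step 2: A change of variables.** The function $\Phi$ depends only on $\omega$ and the observation $\mathbf z$. Among vectors supported on $L\cup J$ with $\mathbf v_J=\zeta_J$, take the first with rational $\mathbf v_L$ and $\Phi(\mathbf v)\le2qk$, in a fixed enumeration. By continuity, one exists if $J$ is $q$-removable. If none exists, let $\mathbf v_L=0$. Define

$$\tilde D_t(\xi,\mathbf z)=D_t\big(\xi+(t-1)\mathbf v_L,\ \mathbf z\big).$$

For each $\mathbf z$, this is a translation of $\xi$. Hence $\tilde D_t$ and $D_t$ have the same $\mathbf z$-marginal, although $\mathbf v$ depends on $\mathbf z$.

**Step 3: Approximate convexity.** Consider an outcome in which (9) holds and $J$ is $q$-removable. We claim that

$$D_1\le e^{\tilde O(m)qk}\ \tilde D_0^{\lambda/(1+\lambda)}\ \tilde D_{1+\lambda}^{1/(1+\lambda)}.\tag{10}$$

We check this factor by factor. If $g''\ge-c$ on $[0,1+\lambda]$, then

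$$g(1)\le\frac{\lambda g(0)+g(1+\lambda)}{1+\lambda}+\frac{c\lambda}2.\tag{11}$$

For the logarithm of the Gaussian factor, $c=\|\mathbf v_L\|^2/\tau^2=\tilde O(m)\|\mathbf v_L\|^2/R^2$.

Put $u_j=(\mathbf{vS})_j/y_j$, where $y_j=y_j(\xi,1)$. In $\tilde D_t$, the $j$-th noiseless measurement is $y_j(1+(t-1)u_j)$. Since $|\log(z_j/y_j)|\le1$, we have $\sum_j\min\{1,u_j^2\}\le e^2\Phi(\mathbf v)$.

*Case 1: $|u_j|\le1/(2\lambda)$.* Let $a(t)=\log(z_j/y_j)-\log(1+(t-1)u_j)$. On $[0,1+\lambda]$ we have $|a|\le2$, $|a'|\le2|u_j|$ and $a''=(a')^2$. So the second derivative of $\log\psi$ is at least $-12u_j^2/\eta^2$, and (11) gives a loss of $\tilde O(m)u_j^2$ in the exponent. By Hölder's inequality, the resulting bound survives the addition of the constant $\kappa w_j(z_j)$.

*Case 2: $|u_j|>1/(2\lambda)$.* There are at most $4e^2\lambda^2\Phi(\mathbf v)$ such $j$. By (9), for every $t$ the $j$-th factor lies between $\kappa w_j(z_j)$ and

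$$\Big(1+\frac{12\log K}{\eta\kappa}\Big)\kappa w_j(z_j).$$

Since $\log\log K\le6\lambda$, each such factor loses $O(m)$ in the exponent.

Adding the losses proves (10).

Now either $D_1\le e^{-5mk}\tilde D_{1+\lambda}$, or we may substitute $\tilde D_{1+\lambda}<e^{5mk}D_1$ into (10). The latter gives $D_1\le e^{\tilde O(m)qk+5mk/\lambda}\tilde D_0$. By (8) and $m\le3\log N$, in both cases

$$D_1\le e^{-5mk}\tilde D_{1+\lambda}+N^{o(k)}\tilde D_0.\tag{12}$$

**Step 4: Summation.** Integrate (12) over the outcomes in which the decoder succeeds and $J$ is removable. Then multiply by the probability that $J$ is small, average over $\omega$, and sum over all $J$ of size $k$.

The expected number of $k$-sets of small coordinates is at most $(eK/k)^k\le e^{(1+3m)k}$. So the first term of (12) contributes at most $e^{-k}$.

For the second term, $\Pr(J\text{ is small})\le(K/N)^k\Pr(J\text{ is zero})$. By Step 2, we may replace $\tilde D_0$ by $D_0$ and integrate over the event that the decoder outputs $U\cup J$, where $U$ is the support outside $J$.

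The function $D_0$ is the enlarged likelihood of the configuration in which $J$ is zero, and does not otherwise depend on $J$. For a given configuration with support $U$ and a given $\mathbf z$, at most one set $J$ disjoint from $U$ makes the output equal to $U\cup J$. Since $N\ge K^2$, the second term contributes at most

$$N^{o(k)}(K/N)^k\le N^{-k/3}.$$

The sum of $e^{-k}+N^{-k/3}$ over $k\ge n_0$ is $o(1)$. $\square$
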